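# Sharp variance of projected quantum kernels with alternating layered ansatzes in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected quantum kernels were proposed as a way around the vanishing similarity issue. Suzuki and Li bounded their variance from below for one-dimensional alternating layered ansatzes with 2-design blocks. We determine this variance sharply and extend the analysis to every lattice dimension. For any connected periodic layout in dimension two or higher, the standard deviation at depth $L$ on $n$ qubits is proportional to $\lambda^LF+2^{-n}$, up to an exponentially smaller error. The rate $\lambda$ is independent of the initial state, which enters only through a quasi-local factor $F$. On the open chain we give an explicit formula for every initial state, and matching bounds for product states at all depths, sizes and readout positions. The estimates persist when the two inputs share their parameters and the variance is taken over the data alone. In particular, volume-law entanglement of the input can change the variance by as little as a constant factor.

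## 1 Introduction

Quantum kernel methods compare data points through the quantum states that encode them [2]. They fail when almost all pairs of points receive almost the same kernel value, because the differences then cannot be resolved with a feasible number of shots. This is the vanishing similarity, or exponential concentration, issue [4]. Projected quantum kernels [3] compare only reduced density matrices, and so may avoid it.

Suzuki and Li [1] studied these kernels for the alternating layered ansatz (ALA) on a chain, with depth $L$ and independent $m$-qubit 2-design blocks. Their Theorem 1 bounds the variance from below by a combination of initial-state purities with unspecified coefficients. For product states they deduce $\Omega(2^{-2mL})$ in the bulk and $\Omega(2^{-mL})$ at the edge.

Their calculation reduces the variance to an averaged purity, for which the literature on random circuits gives more information.

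- **One dimension.** Averaged purities are sums over domain walls [5, 6]. The two-wall sum for product states appears in Ref. [8], and a single wall on a finite chain is treated in Ref. [10]. Put $r=2^{m/2+1}/(2^m+1)$. For product states on the infinite chain, Proposition 3.1 of Haah and Stanford [9] places the variance between constant multiples of $r^{4L}/L^3$ and $r^{4L}$.
- **Higher dimensions.** Napp [7] gave exponential lower bounds for product states. The logarithmic-depth design theorem of Cho et al. [11] gives exponential upper bounds. The two rates do not match. Nahum, Roy, Vijay and Zhou [12] argued on physical grounds that correlators in these dimensions are dominated by operator histories of bounded size.

Our main theorem gives the asymptotic value of the variance in dimension $D\ge2$, including its prefactor. It is uniform in depth and system size, and it covers entangled inputs. It proves, for local purities, the picture proposed in Ref. [12]. The proof follows a random set modulo translations, a viewpoint taken from work on the subcritical contact process [13, 14]. On the chain we close the gap left by Ref. [9], include both boundaries, and find the coefficients left unspecified in Ref. [1]. Finally, we remove the assumption of Ref. [1] that the circuits for the two inputs are independent.

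Section 2 defines the kernels and circuits. Section 3.1 states the results and Section 3.2 applies them to examples. Section 4 discusses their scope. All proofs are in the appendices.

## 2 Preliminary

### 2.1 Quantum kernel methods

An input $\boldsymbol x$ is encoded as $\rho(\boldsymbol x)=U(\boldsymbol x,\boldsymbol\theta)\rho_0U^\dagger(\boldsymbol x,\boldsymbol\theta)$, where $\rho_0$ is a pure state of $n$ qubits. We write $\rho_S$ for the marginal on $S$. For a set $S_\kappa$ of $n_\kappa\geq1$ qubits, the projected kernel is

$$k^{(\kappa)}_{PQ}(\boldsymbol x,\boldsymbol x')=\mathrm{Tr}\big[\rho_{S_\kappa}(\boldsymbol x)\,\rho_{S_\kappa}(\boldsymbol x')\big].$$

The linear projected kernel $k^{\rm lin}_{PQ}$ is the sum of these kernels over all single qubits.

### 2.2 Setting in our analysis

The qubits are grouped into $N$ sites of dimension $q\ge2$, so $q^N=2^n$. A block has $b\ge2$ sites and $m$ qubits, so $q^b=2^m$.

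A *layout* is a sequence $\mathcal B_0,\mathcal B_1,\dots$ of partitions of $\mathbb Z^D$ into blocks, with three properties.

1. Every block has $\ell^\infty$-diameter at most $R$.
2. Each partition is invariant under $(p\mathbb Z)^D$, and $\mathcal B_{t+\tau}=\mathcal B_t$.
3. The graph joining two sites whenever they share a block in some layer is connected.

Layers are numbered from the output. A circuit of depth $L$ applies layer $L-1$ first and layer $0$ last. For $D\ge2$ we place the layout on the torus of side $\ell$, where $p$ divides $\ell$.

One example is two-qubit brickwork on a square or cubic lattice. Another is the *hypercubic ALA*, whose blocks in layer $t$ are $2y+t(1,\dots,1)+\{0,1\}^D$ for $y\in\mathbb Z^D$. For $D=1$ we use this ALA on an open chain with $N$ even, and count unpaired end sites as one-site blocks. This is the circuit of Ref. [1], with $q=2^{m/2}$.

As in Ref. [1], $S_\kappa$ lies in an $m$-qubit block $B$ of the last layer. Except in Theorem 3, all blocks of the two circuits are independent unitary 2-designs.

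The initial state enters through its *excess purities*

$$\chi(A)=\mathrm{Tr}[\rho_{0,A}^2]-q^{-|A|}=\big\|\rho_{0,A}-\mathbb I/q^{|A|}\big\|_2^2 .$$

A *shape* $[A]$ is a finite nonempty subset of $\mathbb Z^D$ modulo translations by $(p\mathbb Z)^D$. If $\operatorname{diam}A<\ell/2$, let $\chi_-([A])$ and $\chi_+([A])$ be the minimum and maximum of $\chi$ over these translates on the torus.

Constants $c,C>0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the layout and $q$. They never depend on $n$ or $L$.

## 3 Results

### 3.1 Main results

We start with a reduction that is essentially contained in Appendix B.2 of Ref. [1].

**Proposition 1.** *Define*

$$\Delta=\frac{2^m}{4^m-1}\Big(\big\langle\mathrm{Tr}[\rho_B(\boldsymbol x)^2]\big\rangle-2^{-m}\Big).$$

*Then*

$$\langle k^{(\kappa)}_{PQ}\rangle=2^{-n_\kappa},\qquad \mathrm{Var}[k^{(\kappa)}_{PQ}]=(1-4^{-n_\kappa})\,\Delta^2. \tag{1}$$

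*Kernels on disjoint sets $S_\kappa$ are uncorrelated.*

The last statement also holds for two sets in the same block. This corrects the covariance given in Appendix B.3 of Ref. [1].

The main theorem evaluates $\Delta$.

**Theorem 1.** *Fix a layout in dimension $D\ge2$. There are $\lambda\in(0,1)$ and $\ell_0$, depending only on the layout and $q$, and finite measures $\nu_0,\dots,\nu_{\tau-1}$ on shapes, depending also on $B$, with the following properties.*

*(i) For every $\ell\ge\ell_0$, every $L\ge1$ and every pure state $\rho_0$,*

$$\mathrm{Var}[k^{(\kappa)}_{PQ}]=(1-4^{-n_\kappa})\Big(\lambda^LF+\frac1{2^n+1}+\varepsilon\Big)^2,\qquad |\varepsilon|\le Ce^{-c\min(L,\ell)}\big(\lambda^L+2^{-n}\big). \tag{2}$$

*The constants do not depend on $\rho_0$. The number $F$ lies in $[F_-,F_+]$, where*

$$F_\pm=\sum_{[A]:\ \operatorname{diam}A<\ell/2}\nu_i([A])\,\chi_\pm([A]),\qquad i=(L-1)\bmod\tau .$$

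*(ii) Each $\nu_i$ gives mass at most $Ce^{-cs}$ to the shapes of diameter at least $s$. Every finite set is contained in a set whose shape has positive $\nu_i$-mass.*

Equations (11) and (13) specify $\lambda$ and $\nu_i$ through exponentially convergent series. We have $F_-=F_+$ whenever the purities of $\rho_0$ are translation invariant, as they are for all product states and for the GHZ state.

**Corollary 1.** *Let $D\geq 2$, and fix $s\geq1$ and $\eta>0$. Suppose that $\chi\ge\eta$ on every cube of side $s$. For all sufficiently large $L$ and $\ell$,*

$$\mathrm{Var}[k^{(\kappa)}_{PQ}]=\Theta\big((\lambda^L+2^{-n})^2\big),\qquad \mathrm{Var}[k^{\rm lin}_{PQ}]=\Theta\big(n(\lambda^L+2^{-n})^2\big).$$

*If the purities are also translation invariant, then $\mathrm{Var}[k^{(\kappa)}_{PQ}]$ equals $(1-4^{-n_\kappa})(\lambda^LF_++2^{-n})^2$ up to a relative error $O(e^{-c\min(L,\ell)})$. Here the constants and thresholds may depend on $s$ and $\eta$.*

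For the hypercubic ALA the rate lies in a short explicit interval.

**Proposition 2.** *For the hypercubic ALA with $D\ge2$, put $b=2^D$ and*

$$\alpha=\frac{q^{2b-1}-q}{q^{2b}-1},\qquad\beta=\frac{q^{b+1}-q^{b-1}}{q^{2b}-1}.$$

*Then*

$$b\beta\alpha^{b-1}\le\lambda\le(\alpha+\beta)^b-\alpha^b .$$

*In particular, $\lambda\sim2^{D}\,2^{-2m(1-2^{-D})}$ as $m\to\infty$ at fixed $D$.*

The chain behaves differently, because powers of $L$ appear. Write $(y,z]$ for the sites $y+1,\dots,z$, and let $B=(a,a+2]$. Let $\delta=\min(a,N-a-2)$ be the distance from $B$ to the nearer end, and let $r=2q/(q^2+1)$. Let $T$ be the matrix on $\{0,\dots,N\}$ whose only nonzero entries are

$$T(0,0)=T(N,N)=1,\qquad T(y,y\pm1)=r/2\quad(0<y<N).$$

**Theorem 2.** *Consider the ALA on the open chain, and put $g=T^{L-1}$.*

*(i) For every initial state,*

$$\Delta=\frac{q^2}{q^4-1}\sum_{0\le y<z\le N}\big[g(a,y)g(a+2,z)-g(a,z)g(a+2,y)\big]\,\chi\big((y,z]\big), \tag{3}$$

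*and every bracket is nonnegative.*

*(ii) If $L-1\le\delta$, then*

$$\Delta=\frac{q^2+1}{q^2-1}\Big(\frac r2\Big)^{2L}\sum_{j=1}^L\frac jL\binom{2L}{L+j}\bar\chi_j, \tag{4}$$

*where $\bar\chi_j$ is the average of $\chi$ over intervals of $2j$ sites, weighted by the brackets in Eq. (3).*

*(iii) For product states, uniformly in $n$, $L$ and $\delta$,*

$$\mathrm{Var}[k^{(\kappa)}_{PQ}]=\Theta\Big(\frac{r^{4L}}{L}+r^{2L}q^{-2\delta}\min\Big\{1,\frac{(\delta+1)^2}{L}\Big\}+4^{-n}\Big). \tag{5}$$

In a learning task the two inputs share $\boldsymbol\theta$, and only the data vary. We model this by data re-uploading. Every block has the form $V(\boldsymbol\theta)E(\boldsymbol x)$. The unitaries $V$ are independent 2-designs, shared by both inputs. The encoders $E$ are arbitrary unitaries on their blocks, except that the encoder on $B$ is a product $\bigotimes_lE_l(\boldsymbol x)$ of single-qubit gates.

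**Theorem 3.** *In this model let $L\ge2$, and let $\boldsymbol x,\boldsymbol x'$ be independent samples from any data distribution. Let $\mathcal V$ be the variance (1) of the independent model with the same layout and initial state. Put*

$$\omega=1-\Big\langle\max_l\tfrac13\Big|\,\big|\mathrm{Tr}[E_l(\boldsymbol x)^\dagger E_l(\boldsymbol x')]\big|^2-1\Big|\Big\rangle_{\boldsymbol x,\boldsymbol x'} .$$

*Then*

$$\omega\sqrt{\mathcal V}\ \le\ \Big\langle\sqrt{\mathrm{Var}_{\boldsymbol x,\boldsymbol x'}[k^{(\kappa)}_{PQ}]}\Big\rangle_{\boldsymbol\theta}\ \le\ \sqrt{(4^{n_\kappa}-1)\mathcal V}.$$

We have $\omega>0$ whenever, with positive probability, each $E_l(\boldsymbol x)$ differs from $E_l(\boldsymbol x')$ by more than a phase. For the rotation encoding and uniform data simulated in Ref. [1], $\omega$ is a positive constant independent of $n$ and $L$.

### 3.2 Examples

#### 3.2.1 Dependence on circuit depth

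For a product state in the bulk of the chain, $\bar\chi_j=1-q^{-2j}$. Since $\sum_{j\ge1}\frac jL\binom{2L}{L+j}=\frac12\binom{2L}L$, Eq. (4) gives

$$\Delta=\frac{q^2+1}{2(q^2-1)}\,\frac{r^{2L}}{\sqrt{\pi L}}\,\big(1+O(1/L)\big).$$

For $m=2$ the variance has order $0.4096^L/L$, compared with the bound $\Omega(0.0625^L)$ of Ref. [1]. At the edge, with $L\le n/2$, Eq. (5) gives order $0.64^L/L$, compared with $\Omega(0.25^L)$.

For the hypercubic ALA with $D=2$ and $m=4$, Proposition 2 gives $0.0454<\lambda<0.0602$. Thus $\lambda<2^{-m}$, and the bound $\Omega(2^{-2mL})$ does not extend to this circuit.

#### 3.2.2 Dependence on the initial state

Pair each site with the site half a system length away. Put every pair in a pure state whose two marginals equal $\varrho$, with $1/q<\mathrm{Tr}\varrho^2<1$. Regions of diameter less than half the system length then have marginal $\varrho^{\otimes|A|}$. They obey a volume law, and the entropy per site can be arbitrarily close to maximal.

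For $D\ge2$, Corollary 1 applies with $s=1$. The variance is within a constant factor, depending on $\varrho$, of its value for a product state.

On the chain, $4^{-L}\binom{2L}{L+j}$ is $O(L^{-1/2}e^{-j^2/(2L)})$, and it is $\Theta(L^{-1/2})$ for $j\le\sqrt L$. Equation (4) therefore gives the following orders in the bulk.

| Initial state | Variance |
|---|---|
| product state | $r^{4L}L^{-1}$ |
| $\bar\chi_j=\Theta(j^{-\gamma})$ with $0\le\gamma<2$ | $r^{4L}L^{-1-\gamma}$ |
| the volume-law state above, with $L\le N/4$ | $r^{4L}L^{-3}$ |

#### 3.2.3 Dependence on the total number of qubits

Under the hypotheses of Corollary 1, the variance of the linear kernel has order one exactly when

$$L=\frac{\log n}{2\log(1/\lambda)}+O(1).$$

The variance of a single term first reaches the order $4^{-n}$ of a globally random circuit at $L=n/\log_2(1/\lambda)+O(1)$.

## 4 Discussion & Conclusion

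For inputs whose bounded regions all stay away from the maximally mixed state, the circuit alone sets the decay rate in dimension two and higher. The input changes only the prefactor. On a chain it can also change a power of the depth. The warning about entangled inputs in Ref. [1] thus concerns inputs that are locally close to maximally mixed. A volume law is not enough to cause vanishing similarity.

The results have limits. Theorem 1 assumes periodic boundary conditions and exact 2-design blocks, and it does not give $\lambda$ in closed form. For strongly inhomogeneous states, $F_-$ and $F_+$ can be far apart. For locally maximally mixed states, the error in Eq. (2) can exceed the leading term. We also do not determine typical kernel values or the variance of the Gaussian projected kernel, both of which involve higher moments of the blocks.

---

Appendix A collects the tools. Appendix B proves the results, treating in turn the reduction to purities, dimensions $D\ge2$, the chain, and shared parameters.

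## A Preliminaries

### A.1 Averages over the blocks

The rules in this subsection are standard [5, 6]. Let $\mathrm{Sw}_A$ swap two copies of the sites in $A$, so that $\mathrm{Tr}[\rho_A^2]=\mathrm{Tr}[\rho^{\otimes2}\mathrm{Sw}_A]$.

Suppose that $A$ contains $j$ of the $b$ sites of a block $B'$. Averaging over this block maps $\mathrm{Sw}_{A\cap B'}$ to $\alpha_j\mathbb I+\beta_j\mathrm{Sw}_{B'}$. Taking traces against $\mathbb I$ and $\mathrm{Sw}_{B'}$ gives $\alpha_j+\beta_jq^{\pm b}=q^{\pm j}$. Hence

$$\alpha_j=\frac{q^{2b-j}-q^j}{q^{2b}-1},\qquad\beta_j=\alpha_{b-j},\qquad w_j:=\alpha_j+\beta_j=\frac{q^j+q^{b-j}}{q^b+1}.$$

Call the block *cut* if $0<j<b$. In that case $w_j\le w:=w_1<1$.

A *trajectory* is a sequence of sets $A_0,A_1,\dots$. In step $t$, each block of $\mathcal B_t$ cut by $A_{t-1}$ is either removed from the set, with weight $\alpha_j$, or added to it, with weight $\beta_j$. Weights multiply. Let $K_t(A,A')$ be the total weight of $t$-step trajectories from $A$ to $A'$. The empty set and the full set are absorbing. Layer $0$ does not change the purity of $B$, so

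$$\big\langle\mathrm{Tr}[\rho_B(\boldsymbol x)^2]\big\rangle=\sum_AK_{L-1}(B,A)\,\mathrm{Tr}[\rho_{0,A}^2]. \tag{6}$$

**Lemma 1.**

*(a) $\sum_{A'}K_t(A,A')q^{\pm|A'|}=q^{\pm|A|}$.*

*(b) The $t$-step trajectories from $A$ with at least $M$ cut blocks have total weight at most $w^M$. In particular, all row sums of $K_t$ are at most one.*

*(c) In a finite system, $K_t(A^c,A'^c)=K_t(A,A')$.*

*(d) The function $A\mapsto q^{|A|}\sum_{A'\ne\emptyset}K_t(A,A')$ is nondecreasing under inclusion.*

*Proof.* Part (a) follows from the two trace identities. For (b), divide $\alpha_j$ and $\beta_j$ by $w_j$ to obtain probabilities. Part (c) follows from $\beta_j=\alpha_{b-j}$.

For (d), the matrix $K_t(A,A')q^{|A|-|A'|}$ describes a Markov chain. In each step it fills each block independently with probability $(q^{2j}-1)/(q^{2b}-1)$, and empties it otherwise. This probability increases with $j$, so chains started from nested sets can be coupled to remain nested. The function in (d) is the expectation of the increasing quantity $q^{|A_t|}\mathbf 1[A_t\ne\emptyset]$. ∎

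If $W$ is a 2-design on $B$ and $P,P'$ are nonidentity Pauli operators on $B$, we also have

$$\langle W^\dagger PW\rangle=0,\qquad\langle W^\dagger PW\otimes W^\dagger P'W\rangle=\frac{\delta_{PP'}}{4^m-1}\sum_{P''\ne\mathbb I}P''\otimes P''. \tag{7}$$

### A.2 Quoted results

**Isoperimetry [15].** The number of nearest-neighbour edges leaving $A$ is at least $c_D\min(|A|,|A^c|)^{1-1/D}$. This holds for finite $A\subset\mathbb Z^D$ and for subsets of a $D$-dimensional torus.

**Quasi-compactness [16].** Let $Q$ be a bounded operator on a complex Banach space. Suppose that some power $Q^k$ is at distance less than $\Lambda^k$ from an operator of finite rank. Then the spectrum of $Q$ in $|z|\ge\Lambda$ consists of finitely many eigenvalues, each a pole of the resolvent. Also, the spectral radius of a positive operator on a Banach lattice belongs to its spectrum.

**Kendall's renewal theorem [17].** Let $(f_k)_{k\ge1}$ be a probability distribution with $f_1>0$, an exponential tail and mean $\bar k$. Define $u_0=1$ and $u_k=\sum_{j=1}^kf_ju_{k-j}$. Then $u_k=1/\bar k+O(e^{-ck})$.

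**Harris' inequality [19].** Increasing events of independent binary variables are nonnegatively correlated.

## B Vanishing similarity issue in projected quantum kernels

### B.1 Reduction to purities

*Proof of Proposition 1.* Put $a_P(\boldsymbol x)=\mathrm{Tr}[\rho(\boldsymbol x)P]$. Then

$$k^{(\kappa)}_{PQ}=2^{-n_\kappa}\Big(1+\sum_{P\ne\mathbb I\text{ on }S_\kappa}a_P(\boldsymbol x)a_P(\boldsymbol x')\Big). \tag{8}$$

The squares of the nonidentity Pauli coefficients on $B$ sum to $2^m\mathrm{Tr}[\rho_B^2]-1$. Equation (7) therefore gives $\langle a_P\rangle=0$ and $\langle a_Pa_{P'}\rangle=\delta_{PP'}\Delta$. For Pauli operators in different blocks of the last layer, $\langle a_Pa_{P'}\rangle=0$ by independence of those blocks. All claims now follow from Eq. (8) and the independence of the two circuits. ∎

Put $c_m=2^m/(4^m-1)$ and

$$\psi(A)=\chi(A)-\frac{q^{|A|}-q^{-|A|}}{2^n+1}=\mathrm{Tr}[\rho_{0,A}^2]-\frac{q^{|A|}+q^{N-|A|}}{q^N+1}.$$

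Since $\rho_0$ is pure, $\psi(A)=\psi(A^c)$. Also $\psi(\emptyset)=0$ and $|\psi|\le1$. Equation (6) and Lemma 1(a) give

$$\Delta=c_m\sum_AK_{L-1}(B,A)\chi(A)=\frac1{2^n+1}+c_m\sum_AK_{L-1}(B,A)\psi(A). \tag{9}$$

### B.2 Case (1): dimension two and higher

We show that the dominant trajectories return frequently to a single block. Renewal theory then gives the asymptotics.

#### B.2.1 Geometry of trajectories

**Lemma 2.** *Let $D\ge2$, and let $A\subset\mathbb Z^D$ be finite and nonempty.*

*(a) $K_\tau(B,B)>0$, and $K_{k\tau}(A,B)>0$ for some $k\ge1$.*

*(b) For every large $t$ there is a set $A'\supseteq A$ with $K_t(B,A')>0$.*

*(c) The row sum $\sum_{A'}K_\tau(A,A')$ is at most $w$, and it tends to zero uniformly as $|A|\to\infty$. On the torus it tends to zero as $\min(|A|,|A^c|)\to\infty$, uniformly in $\ell$.*

*Proof.* We begin with (c); a similar contraction estimate is used in Ref. [11]. Take an edge of the layout graph that leaves $A$. Its endpoints share a block during the first period. Either that block is cut, or an endpoint changed its membership earlier, which can happen only in a cut block. So every such edge touches a cut block.

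Each block touches boundedly many edges. Moreover, nearest neighbours are joined by paths of bounded length in the layout graph. By isoperimetry, every trajectory therefore has at least $\max\{1,\,c\min(|A|,|A^c|)^{1-1/D}\}$ cut blocks in the first period. Lemma 1(b) gives (c).

For (a), suppose first that the current set is a single block. It can move to any block of the next layer that meets it. Indeed, all blocks have the same size, so either the two blocks coincide or every block meeting the set is cut. A single block can thus follow any chosen site, and can switch to any other site it contains. Following a site of $B$ gives $K_\tau(B,B)>0$. By connectivity, every single block can reach $B$ at a multiple of $\tau$.

Starting from a general $A$, remove every cut block in every step. The set shrinks in each period. At the first step that would make it empty, add one of the cut blocks instead. The result is a single block.

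For (b), add every cut block in every step. Each period then adds all neighbours in the layout graph. ∎

#### B.2.2 The infinite lattice

Let $Q$ be the matrix induced by $K_\tau$ on shapes, and let $o=[B]$. Let $Q_o$ be $Q$ with column $o$ replaced by zero. The norm of a matrix is the supremum of its absolute row sums. This is its operator norm on bounded column vectors, and also on summable row vectors. Put

$$\Lambda=\lim_{k\to\infty}\|Q^k\|^{1/k},\qquad\lambda=\Lambda^{1/\tau},\qquad f_k=(Q_o^{k-1}Q)(o,o).$$

Thus $f_k$ is the weight of first returns to $o$ after $k$ periods. The number $\Lambda$ does not depend on $B$, and Lemma 2 gives $0<Q(o,o)\le\Lambda\le w<1$.

**Lemma 3.** *There is $\mu\in(0,\Lambda)$ such that*

$$\|Q_o^k\|\le\mu^k\quad\text{for all large }k, \tag{10}$$

*and*

$$\sum_{k\ge1}f_k\Lambda^{-k}=1. \tag{11}$$

*Proof.* **Step 1: approximation by finite rank.** Fix $k$. By Lemma 2(c), choose $M$ so that the rows of $Q^k$ with $|A|>M$ have sum at most $\|Q^k\|^2$.

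If $|A|\le M$, split $A$ into clusters by linking sites at distance at most $2R\tau k$. A set spreads by at most $R$ per step. Hence, during $k$ periods, no block meets the descendants of two different clusters, and the weights factorize over clusters.

If exactly one cluster has a nonempty descendant at the end, the final set has diameter at most $2R\tau kM$. Only finitely many shapes have such a diameter.

Suppose there are $j$ clusters. A given cluster survives with weight at most $\|Q^k\|$. Its total weight, including extinction, is at most $w$. So the trajectories in which at least two clusters survive have weight at most

$$\binom j2w^{j-2}\|Q^k\|^2\le C_0\|Q^k\|^2,\qquad C_0=\sup_{j\ge2}\binom j2w^{j-2}\in[1,\infty).$$

Thus deleting finitely many columns of $Q^k$ leaves a matrix of norm at most $C_0\|Q^k\|^2$. The constant $C_0$ does not depend on $k$, and $\Lambda^2<\Lambda$. This norm is therefore less than $\Lambda^k$ for large $k$. The same holds for $Q_o^k$, whose entries are no larger. The quasi-compactness statement of Appendix A.2 applies to both matrices, acting on either kind of vector.

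**Step 2: an eigenfunction that is positive at $o$.** By Step 1, $\Lambda$ is a pole of the resolvent of $Q$, of some order $d\ge1$. Define

$$h=\lim_{z\downarrow\Lambda}(z-\Lambda)^d\sum_{k\ge0}z^{-k-1}Q^k\mathbf 1 .$$

The limit exists in the supremum norm, and it satisfies $h\ge0$ and $Qh=\Lambda h$. It is nonzero because a nonnegative matrix attains its norm at $\mathbf 1$.

Choose $A$ with $h([A])>0$. By Lemma 1(d), $q^{|A|}h([A])$ is nondecreasing in $A$. So $h$ is positive on every finite superset of $A$. By Lemma 2(b), one of these can be reached from $B$ in a whole number of periods. Since $Q^kh=\Lambda^kh$, it follows that $h(o)>0$.

**Step 3: avoiding $o$ lowers the rate.** Suppose that $Q_o$ had spectral radius $\Lambda$. By Step 1 it would have a summable left eigenvector $\xi$ with an eigenvalue of modulus $\Lambda$. Then $\Lambda^k|\xi|\le|\xi|Q_o^k$ entrywise.

Choose $A$ with $\xi([A])\ne0$. By Lemma 2(a), choose $k\geq1$ with $Q^k([A],o)>0$. Since $Q_o^k([A],o)=0$ and $h(o)>0$,

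$$\Lambda^k\,|\xi|h\le|\xi|Q_o^kh<|\xi|Q^kh=\Lambda^k\,|\xi|h .$$

This contradiction proves Eq. (10).

Finally, iterate the identity $\Lambda h=Q_oh+Q(\cdot,o)h(o)$ to obtain

$$h(o)=h(o)\sum_{j=1}^kf_j\Lambda^{-j}+\Lambda^{-k}(Q_o^kh)(o).$$

The last term tends to zero by Eq. (10), which proves Eq. (11). ∎

#### B.2.3 Finite tori

On the torus, consider the proper nonempty subsets, and identify them under translations by $(p\mathbb Z)^D$ and under complementation. By Lemma 1(c), the weights descend to these classes. Define $Q^{(\ell)}$, $Q_o^{(\ell)}$ and $f^{(\ell)}_k$ as before. Put

$$u_k^{(\ell)}=\Lambda^{-k}(Q^{(\ell)})^k(o,o),\qquad\bar k=\sum_{k\geq1}kf_k\Lambda^{-k}.$$

**Lemma 4.** *For all large $\ell$, we have $\|(Q_o^{(\ell)})^k\|\le C\mu^k$ and $u^{(\ell)}_k\le(1+Ce^{-c\ell})^k$ for every $k$. Moreover,*

$$u_k^{(\ell)}=1/\bar k+O(e^{-ck}+e^{-c\ell})\qquad\text{for }k\le\ell^{D+1}. \tag{12}$$

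*Proof.* Fix $k_0$ with $\|Q_o^{k_0}\|\le\mu^{k_0}$. By Lemma 2(c), there is $M$, independent of $\ell$, such that the rows of $(Q^{(\ell)})^{k_0}$ with $\min(|A|,|A^c|)>M$ have sum at most $\mu^{k_0}$.

For the other rows we may assume $|A|\le M$. The projection of $A$ on each axis then misses an arc of at least $\ell/M-1$ sites. Once this exceeds $4R\tau k_0$, cut the torus open through the middle of these arcs. For $k_0$ periods, the trajectories of $A$ are those of a subset of $\mathbb Z^D$. A trajectory that avoids $o$ and $\emptyset$ on the torus also avoids them in $\mathbb Z^D$. Hence $\|(Q_o^{(\ell)})^{k_0}\|\le\mu^{k_0}$, and submultiplicativity gives the first claim.

For $t\le\ell/(8R)$, trajectories from $B$ have diameter at most $R(2t+1)<\ell/2$, and they contain fewer than $N/2$ sites. Their weights and their visits to $o$ are the same as in $\mathbb Z^D$. So $f_k^{(\ell)}=f_k$ for $k\tau\le\ell/(8R)$. Both sequences are $O(\mu^k)$, and therefore

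$$\epsilon_\ell:=\sum_k\Lambda^{-k}|f_k^{(\ell)}-f_k|\le Ce^{-c\ell}.$$

Write $\tilde f_k=\Lambda^{-k}f_k$ and $\tilde f^{(\ell)}_k=\Lambda^{-k}f^{(\ell)}_k$. The sequence $u^{(\ell)}$ satisfies the renewal recursion for $\tilde f^{(\ell)}$. By Eq. (11), $\tilde f^{(\ell)}$ has total mass at most $1+\epsilon_\ell$, so induction gives $u_k^{(\ell)}\le(1+\epsilon_\ell)^k$.

Let $u$ be the renewal sequence of the probability distribution $\tilde f$, so that $u_k\le1$. Generating functions give the convolution identity $u^{(\ell)}-u=u^{(\ell)}*(\tilde f^{(\ell)}-\tilde f)*u$. Hence

$$|u_k^{(\ell)}-u_k|\le(k+1)\epsilon_\ell(1+\epsilon_\ell)^k .$$

Kendall's theorem now gives Eq. (12). ∎

#### B.2.4 Variance

*Proof of Theorem 1.* Let $G_t([A])$ be the weight of the $t$-step trajectories in $\mathbb Z^D$ that start at $B$, end in the shape $[A]$, and avoid $o$ at all positive multiples of $\tau$ up to and including $t$. Define $G_t^{(\ell)}$ in the same way on the torus. For $0\le i<\tau$, Lemmas 3 and 4 show that $G_{j\tau+i}$ and $G^{(\ell)}_{j\tau+i}$ have total mass $O(\mu^j)$. Set

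$$\nu_i=\frac{c_m}{\bar k\,\lambda^{i+1}}\sum_{j\ge0}\Lambda^{-j}G_{j\tau+i}. \tag{13}$$

The measure $G_t$ is supported on shapes of diameter at most $R(2t+1)$. This gives the tail bound in (ii). If $K_t(B,A)>0$ with $A\neq\emptyset$ and $t\equiv i\pmod\tau$, then the part of a trajectory after its last visit to $o$ shows that $\nu_i([A])>0$. Together with Lemma 2(b), this proves (ii).

For (i), write $L-1=k\tau+i$. Let $\psi_\pm$ be the maximum and minimum of $\psi$ over a class. Split each trajectory in Eq. (9) at its last visit to $o$ at a multiple of $\tau$. This shows that $\Delta-(2^n+1)^{-1}$ lies between the two numbers

$$\Sigma_\pm=c_m\Lambda^k\sum_{j=0}^ku^{(\ell)}_{k-j}\,\Lambda^{-j}\sum_{[A]}G^{(\ell)}_{j\tau+i}([A])\,\psi_\pm([A]).$$

Suppose first that $k\le\ell^{D+1}$, and put $J=\min\{k/2,\ \ell/(8R\tau)-1\}$. The numbers $u^{(\ell)}_{k-j}$ are bounded, so the terms with $j>J$ contribute $O(\Lambda^k(\mu/\Lambda)^J)$. For $j\le J$ we have three facts.

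- By Eq. (12), $u^{(\ell)}_{k-j}=1/\bar k+O(e^{-c\min(L,\ell)})$.
- The measure $G^{(\ell)}_{j\tau+i}$ is the image of $G_{j\tau+i}$ on the torus.
- The sets involved have diameter below $\ell/2$ and fewer than $N/2$ sites. Since $\psi$ is invariant under complementation, $\psi_\pm=\chi_\pm+O(2^{-n/2})$ on them.

The terms with $j>J$ in Eq. (13) have mass $O((\mu/\Lambda)^J)$. Since $\lambda^L=\Lambda^k\lambda^{i+1}$, we conclude that

$$\Sigma_\pm=\lambda^L\big(F_\pm+O(e^{-c\min(L,\ell)})\big).$$

Now suppose that $k>\ell^{D+1}$. Take $\ell_0$ so large that $\Lambda(1+\epsilon_\ell)\le\sqrt\Lambda$ for $\ell\geq\ell_0$. Then $\Sigma_\pm$ and $\lambda^LF_\pm$ are all $O(\Lambda^{k/2})$. Since $n=O(\ell^D)$, this is $O(e^{-\ell}2^{-n})$.

In both cases $|\Sigma_\pm-\lambda^LF_\pm|$ satisfies the error bound in Eq. (2). Proposition 1 completes the proof. ∎

*Proof of Corollary 1.* The quantity $q^{|A|}\chi(A)$ is the sum of $\mathrm{Tr}[\rho_0P]^2$ over the nonidentity Pauli operators on $A$. It is therefore nondecreasing in $A$. By Theorem 1(ii), choose $A$ containing a cube of side $s$, with $\nu_i([A])>0$. For large $\ell$,

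$$\nu_i([A])\,q^{-|A|}\eta\le F_-\le F_+\le C .$$

The claims for $k^{(\kappa)}_{PQ}$ now follow from Eq. (2). For the linear kernel, the $n$ variances add by Proposition 1. The constants are uniform because the last layer has finitely many blocks up to translation. ∎

#### B.2.5 The rate for the hypercubic ansatz

*Proof of Proposition 2.* Here $\alpha=\alpha_1$, $\beta=\beta_1$ and $b\ge4$. A single block cuts $b$ blocks of the next layer, each with $j=1$. It becomes a single block again with weight $b\beta\alpha^{b-1}$, which proves the lower bound. It stays nonempty with weight $w_1^b-\alpha^b$.

After one step, every set is a union of blocks. For the upper bound it thus suffices to show that a union of at least two blocks has total one-step weight at most $w_1^b-\alpha^b$.

Label the current blocks by $y\in\mathbb Z^D$, and their sites by $(y,e)$ with $e\in\{\pm1\}^D$. The site $(y,e)$ belongs to the next-layer block labelled $y+e/2$. Every other current block $y'$ meeting that block satisfies $e\cdot y'>e\cdot y$.

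For each $e$, order the occupied blocks by decreasing $e\cdot y$, and let $y_1,y_2$ be the first two. The site $(y_1,e)$ is the only occupied site of its next block. The site $(y_2,e)$ lies in a block with at most two occupied sites. As $e$ varies, this gives $2b$ distinct sites. By the Cauchy–Schwarz inequality, $w_1\le\sqrt{w_2}$. The total weight is therefore at most $w_1^bw_2^{b/2}$.

On one hand,

$$w_2^{b/2}\le q^{-b}(1+q^{4-b})^{b/2}\le4q^{-b}.$$

On the other hand, the ratio

$$\phi=\frac\beta{w_1}=\frac{q^2-1}{(q^b-1)(1+q^{2-b})}$$

satisfies $\frac{12}5q^{-b}\le\phi\le\frac12$. Hence

$$1-(\alpha/w_1)^b\ge1-(1-\phi)^4\ge\tfrac{15}8\phi>4q^{-b}.$$

This proves the upper bound. The two bounds have ratio at most $(1+\beta/\alpha)^{b-1}$, which tends to one as $q\to\infty$. Finally, $b\beta\alpha^{b-1}\sim bq^{2-2b}$. ∎

### B.3 Case (2): the open chain

*Proof of Theorem 2.* **(i)** Put $t=L-1$. A trajectory from $B$ is an interval $(X,Y]$ until it becomes empty. Each interior endpoint lies inside a block of the next layer, and moves by $\pm1$ with weight $\alpha_1=\beta_1=r/2$. An endpoint at $0$ or $N$ stays there with weight one. So each endpoint has transfer matrix $T$, and the set becomes empty when the endpoints meet.

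Two interior endpoints always have the same parity. The two paths therefore cannot exchange order without meeting. We apply the Lindström–Gessel–Viennot argument [18]. Exchanging tails at the first meeting is a weight-preserving bijection between intersecting pairs that end at $(y,z)$ and all pairs that end at $(z,y)$. Hence the bracket in Eq. (3) equals $K_t(B,(y,z])\geq0$, and Eq. (9) proves (i).

**(ii)** If $t\le\delta$, both endpoints move in every step. Apart from the factor $r^{2t}$, the half-length $(Y-X)/2$ is a random walk started at $1$ and killed at $0$. Its steps $-1,0,1$ have probabilities $\frac14,\frac12,\frac14$. By reflection, it ends at $j\ge1$ with probability

$$4^{-t}\left[\binom{2t}{t+j-1}-\binom{2t}{t+j+1}\right]=4^{-t}\,\frac jL\binom{2L}{L+j}.$$

This gives Eq. (4). Summing over $j$ also shows that two free walks avoid meeting with probability $\frac12 4^{-t}\binom{2L}L=\Theta(L^{-1/2})$.

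**(iii)** For a product state, $\frac12\le\chi(A)\le1$ whenever $A\ne\emptyset$. Thus $\Delta=\Theta(Z)$, where $Z$ is the total weight of pairs of paths that do not meet. By symmetry, assume $a=\delta$. Put $\pi(y)=\min\{1,(y+1)/\sqrt L\}$. By reflection, a simple random walk started at $y+2$ avoids $0$ for $t$ steps with probability $\Theta(\pi(y))$. It suffices to prove

$$Z=\Theta\big(r^{2t}L^{-1/2}+r^tq^{-a}\pi(a)+2^{-n}\big). \tag{14}$$

*Upper bound.* The matrix $T$ fixes the vector $(q^{-y})_y$, so $g(y,0)\le q^{-y}$. Similarly $g(y,N)\le q^{y-N}$. We split the pairs into four cases.

- If neither endpoint reaches an end of the chain, the weight is $O(r^{2t}L^{-1/2})$.
- If only $X$ does, the weight is $O(r^tq^{-a}\pi(a))$.
- If only $Y$ does, the same bound holds with $N-a-2$ in place of $a$. This is no larger, because $q^{-y}\pi(y)$ is nonincreasing on the nonnegative integers.
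- If both do, the weight is at most $q^{2-N}=q^22^{-n}$.

*Lower bound.* We bound $Z$ below by each term of Eq. (14). The third follows from Eq. (9), since $\psi\ge0$ for a product state.

For the first, let $X$ and $Y$ be independent simple random walks stopped at $\{0,N\}$. The weight of a pair of paths is at least $r^{2t}$ times its probability. The difference $H=Y-X$, stopped at $0$, is a nonnegative integer martingale. It starts at $2$, and its increments have size at most $2$. The expected increment of $H^3$ is therefore at most $12H+8\cdot\mathbf 1[H>0]\le20H$, which gives $\langle H_t^3\rangle\le8+40t$. By Hölder's inequality,

$$2=\langle H_t\rangle\le\langle H_t^3\rangle^{1/3}\Pr[H_t>0]^{2/3}.$$

Hence $\Pr[H_t>0]\ge(1+5t)^{-1/2}$.

For the second, let $X$ instead step left with probability $q^2/(q^2+1)$. Its drift is $-v$, where $v=(q^2-1)/(q^2+1)$. The weight of a path of $X$ is $q^{X_t-a}\ge q^{-a}$ times its new probability. So $Z$ is at least $r^tq^{-a}$ times the probability that the walks do not meet.

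Consider the walks before they are stopped, and use the fact that a random walk with negative drift never exceeds its starting point with positive probability. With probability at least $c$, we have $X_s\le a-vs/2$ for all $s$. With probability at least $c$, we also have $Y_s\ge a+2-vs/2$ for all $s\le t$. By Harris' inequality, the latter event holds together with $\min_{s\le t}Y_s>0$ with probability at least $c\pi(a)$. When all these events occur, the stopped walks satisfy

$$X_s\le\max(0,a-vs/2)<Y_s\qquad(s\le t).$$

Since $X$ and $Y$ are independent, Eq. (14) follows. ∎

### B.4 Variance over the data with shared parameters

*Proof of Theorem 3.* Fix $\boldsymbol\theta$, and let $\mathbf a(\boldsymbol x)$ be the vector of the $M=4^{n_\kappa}-1$ coefficients in Eq. (8). Let $\bar{\mathbf a}$ and $\Gamma$ be its mean and covariance matrix over the data. Then

$$\mathrm{Var}_{\boldsymbol x,\boldsymbol x'}[\mathbf a(\boldsymbol x)\cdot\mathbf a(\boldsymbol x')]=\mathrm{Tr}[\Gamma^2]+2\bar{\mathbf a}^{\mathsf T}\Gamma\bar{\mathbf a}.$$

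Since $\Gamma$ is positive semidefinite,

$$\frac{\mathrm{Tr}\,\Gamma}{\sqrt M}\le2^{n_\kappa}\sqrt{\mathrm{Var}_{\boldsymbol x,\boldsymbol x'}[k^{(\kappa)}_{PQ}]}\le\mathrm{Tr}\,\Gamma+|\bar{\mathbf a}|^2=\big\langle|\mathbf a(\boldsymbol x)|^2\big\rangle_{\boldsymbol x}. \tag{15}$$

For fixed $\boldsymbol x$, the blocks $VE(\boldsymbol x)$ are independent 2-designs. Hence $\langle|\mathbf a(\boldsymbol x)|^2\rangle_{\boldsymbol\theta}=M\Delta$. Since $\sqrt{\mathcal V}=2^{-n_\kappa}\sqrt M\Delta$, this proves the upper bound.

For the lower bound, fix $\boldsymbol x$ and $\boldsymbol x'$. Let $y_P(\boldsymbol x)$ be the Pauli coefficients on $B$ just before layer $0$. Layer $1$ ends with shared 2-designs. So the $\boldsymbol\theta$-average of the tensor product of the two states at that point is invariant under applying the same single-qubit unitary to both copies. It follows that $\langle y_P(\boldsymbol x)y_{P'}(\boldsymbol x')\rangle_{\boldsymbol\theta}$ vanishes for $P\ne P'$. For $P=P'$ it depends only on the support of $P$.

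Let $O_l(\boldsymbol x)$ be the rotation of the Bloch sphere induced by $E_l(\boldsymbol x)$, and put

$$\gamma_l=\tfrac13\mathrm{Tr}[O_l(\boldsymbol x)^{\mathsf T}O_l(\boldsymbol x')]=\tfrac13\Big(\big|\mathrm{Tr}[E_l(\boldsymbol x)^\dagger E_l(\boldsymbol x')]\big|^2-1\Big)\in[-\tfrac13,1].$$

Apply the last encoder, and then Eq. (7). This gives

$$\big\langle\mathbf a(\boldsymbol x)\cdot\mathbf a(\boldsymbol x')\big\rangle_{\boldsymbol\theta}=\frac M{4^m-1}\sum_{P\ne\mathbb I\text{ on }B}\big\langle y_P(\boldsymbol x)y_P(\boldsymbol x')\big\rangle_{\boldsymbol\theta}\prod_{l\in\operatorname{supp}P}\gamma_l\ \le\ M\Delta\max_l|\gamma_l| .$$

The last step uses the Cauchy–Schwarz inequality and $\sum_{P\ne\mathbb I}\langle y_P^2\rangle_{\boldsymbol\theta}=(4^m-1)\Delta$.

Finally, $\mathrm{Tr}\,\Gamma=\langle|\mathbf a(\boldsymbol x)|^2-\mathbf a(\boldsymbol x)\cdot\mathbf a(\boldsymbol x')\rangle_{\boldsymbol x,\boldsymbol x'}$. Averaging over $\boldsymbol\theta$ gives $\langle\mathrm{Tr}\,\Gamma\rangle_{\boldsymbol\theta}\ge\omega M\Delta$, and Eq. (15) gives the lower bound. ∎
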